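# A Regularized Smoothing Newton Method with a Global Complexity Bound for Monotone Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the regularized smoothing Newton method of Kong, Sun and Xiu for the symmetric cone complementarity problem (SCCP) and bound the total number of linear systems it solves. Suppose that the mapping is monotone, that there is a solution of norm at most $R\ge1$, and that the Jacobian is $L$-Lipschitzian on the ball of radius $200R$ about the origin. Then the natural residual falls below $\delta$ after $O(\sqrt r\log(R/\delta)+(LR^2/\delta)^{2/5})$ linear systems. Here $r$ is the rank of the cone (for the trace inner product), and the logarithm also involves the size of one value of the mapping. Neither $L$ nor $R$ has to be known. The bound extends to Hölder continuous Jacobians, and in high dimension its second term is optimal among deterministic methods up to a constant factor. Global convergence needs only monotonicity and solvability. Quadratic convergence is retained when the Jacobian is locally Lipschitzian and the limiting Newton matrices are nonsingular.

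**Keywords:** Symmetric cone complementarity problem; Monotonicity; Regularized smoothing method; Iteration complexity; Quadratic convergence.

**AMS Subject Classification:** 65K05, 90C33, 90C60

**Abbreviated Title:** Complexity of a Smoothing Method for SCCP

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $K$, and let $F:\mathcal J\to\mathcal J$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for a pair $(x,y)$ with

$$x\in K,\quad y=F(x)\in K,\quad \langle x,y\rangle=0.\tag{1.1}$$

Particular choices of $K$ give the nonlinear, second-order cone and semidefinite complementarity problems. We consider mappings $F$ that are monotone on $\mathcal J$.

Kong, Sun and Xiu [11, Theorem 5.4] carried the regularized smoothing Newton method of Hayashi, Yamashita and Fukushima [9] over to (1.1). If the solution set is nonempty and bounded, their iterates are bounded and accumulate only at solutions. If, moreover, the Jacobian of $F$ is locally Lipschitzian and the limiting Newton matrices are nonsingular, the convergence is quadratic. The theorem gives no bound on the number of Newton systems needed to reach a given accuracy. Later work obtained global convergence of a smoothing method from solvability alone [10], and fast local convergence of related Newton methods under weaker regularity conditions [1, 8, 12].

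Global bounds are known in three settings.

- For linear problems there are polynomial interior-point methods [7] and polynomial methods based on smoothing functions. See Xu and Burke [18] for the linear complementarity problem and Dai, Diao, Liu and Zhang [4] for symmetric cone programming.
- For monotone mappings with Lipschitzian Jacobian, Monteiro, Sicre and Svaiter [13] and Sicre and Svaiter [16] implemented the Newton proximal extragradient method [14] by means of linear systems. These papers are closest to ours. Up to logarithms, the bounds in this line of work have order $\delta^{-1}$ for a residual and $\delta^{-2/3}$ for an averaged gap.
- Zhang et al. [19] determined the oracle complexity of smooth monotone variational inequalities on compact sets, up to the sixth power of a logarithm when the Jacobian is Lipschitzian. See also [20] for monotone equations. Oracle bounds count evaluations of $F$ and its derivatives. If each constrained subproblem is solved by an interior-point method, the standard estimate multiplies this count by $\sqrt r$ and a further logarithm, where $r$ is the rank.

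In this paper we show that the costs of the cone and of the nonlinearity can be added instead of multiplied. Let (1.1) be solvable, let $x^\dagger$ be its least-norm solution, and put $R=\max\{1,\|x^\dagger\|\}$. Suppose that the Jacobian is Hölder continuous with exponent $\nu\in(0,1]$ and constant $L$ on the ball of radius $200R$ about the origin. Our method brings the total natural residual below $\delta\in(0,1]$ with at most

$$C\left[\sqrt r\,\log\frac{2\varepsilon_0R}{\delta}+\frac1\nu\left(\frac{LR^{1+\nu}}{\delta}\right)^{\frac{2}{2+3\nu}}\right]\tag{1.2}$$

linear systems (Theorem 5.4). Here $C$ is an absolute constant, $\varepsilon_0=1+2\|F(e/\sqrt r)\|$, and $r$ is defined for a general inner product in Section 2.1. The method does not use $L$, $\nu$ or $R$. The bound requires no strict feasibility, bounded solution set or nonsingularity.

For affine $F$, (1.2) has the order familiar from interior-point methods. For $\nu=1$ its second term has order $\delta^{-2/5}$, with no factor depending on $r$ and no logarithm. Theorem 3.2 shows that, for fixed $\nu$, this term is optimal for deterministic methods on second-order cones of high dimension. The global and quadratic convergence conclusions of [11] also hold, without boundedness of the solution set.

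These results concern a modified algorithm. Its Newton matrices have the same form as in [11], but its inner loop is different: $F$ is linearized at a predicted point, and a damped step averages values of $F$. One damping parameter then controls both the curvature of the cone and the linearization error. The averaging rests on the transportation formula of Burachik, Sagastizábal and Svaiter [2]. The use of smoothing directions in an interior neighborhood follows [18], and the halving and doubling of the damping parameter is in the spirit of [3]. We claim no priority for the exponent $2/5$ as a count of evaluations. We work in exact arithmetic, and our absolute constants are large.

Section 2 collects facts on Jordan algebras and monotone mappings. Section 3 treats the total natural residual function and proves the lower bound. Section 4 studies the smoothing function. Section 5 presents the algorithm and its convergence.

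We write $F'(x)$ for the derivative of $F$, $P_K$ for the projection onto $K$, and $\mathbb B(s)$ for the closed ball of radius $s$ about the origin. Linear operators carry the operator norm.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We refer to [6] for the facts below. Multiplying the inner product by a positive constant does not change (1.1). We scale it so that the least norm of a nonzero idempotent is one, and put $r=\|e\|^2\ge 1$. For the trace inner product no scaling is needed, and $r$ is the rank.

Let $\mathcal L(a)b=a\circ b$ and $Q(a)=2\mathcal L(a)^2-\mathcal L(a^2)$. If $\lambda_i(a)$ are the eigenvalues of $a$, then

$$\|\mathcal L(a)\|=\max_i|\lambda_i(a)|\le\|a\|.\tag{2.1}$$

For $a\in\operatorname{int}K$, the operator $Q(a)$ is symmetric and positive definite, has norm $\max_i\lambda_i(a)^2$, and maps $\operatorname{int}K$ onto itself. Moreover $Q(a^t)=Q(a)^t$, and the derivative of $a\mapsto a^{-1}$ is $-Q(a)^{-1}$. For $a,b\in\operatorname{int}K$,

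$$Q(Q(a)b)=Q(a)Q(b)Q(a),\qquad (Q(a)b)^{-1}=Q(a)^{-1}b^{-1}.\tag{2.2}$$

**Lemma 2.1** *For $\|p\|\le1/6$ let $B(p)=Q((e+p)^{1/2})-I$. Then $B(0)=0$ and $\|B(p)-B(p')\|\le3\|p-p'\|$.*

**Proof.** Put $a(p)=(e+p)^{1/2}-e=\sum_{j\ge1}\binom{1/2}{j}p^j$. By (2.1) and induction, $\|p^j-p'^j\|\le j6^{1-j}\|p-p'\|$. Hence $a(\cdot)$ is Lipschitzian with constant $\frac12(5/6)^{-1/2}<1$, and $\|a(p)\|\le1/6$. Since $B=2\mathcal L(a)+2\mathcal L(a)^2-\mathcal L(a^2)$, its Lipschitz constant is at most $2+3\cdot\frac26=3$. □

### 2.2 Monotone mappings

From now on $F$ is monotone and continuously differentiable, and (1.1) is solvable. For $\varepsilon>0$, the SCCP for $F+\varepsilon I$ has a unique solution $x_\varepsilon$, and $\|x_\varepsilon\|\le\|x^\dagger\|\le R$; see [5, Section 12.2]. Define

$$\kappa(x,v)=\sup_{\xi\in\mathcal J}\langle v-F(\xi),\xi-x\rangle\in[0,\infty].$$

By monotonicity, $\kappa(x,F(x))=0$. Part (a) of the next lemma is a case of the transportation formula [2].

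**Lemma 2.2** *Let $\kappa(x,v)<\infty$.*

*(a) If $\theta\in(0,1]$, $d\in\mathcal J$ and $v^+=v+\theta(F(x+d)-v)$, then $\kappa(x+\theta d,v^+)\le\kappa(x,v)+\langle v^+-v,d\rangle$.*

*(b) If $x,y\in K$ and $g=v+\varepsilon x-y$, then*
$$\|x-x_\varepsilon\|\le\|g\|/\varepsilon+\sqrt{(\langle x,y\rangle+\kappa(x,v))/\varepsilon}.$$

**Proof.** Write $\kappa=\kappa(x,v)$ and $m=\langle F(x+d)-v,d\rangle\ge-\kappa$. For every $\xi$,

$$\langle v^+-F(\xi),\xi-x-\theta d\rangle=(1-\theta)\langle v-F(\xi),\xi-x\rangle+\theta\langle F(x+d)-F(\xi),\xi-x-d\rangle+\theta(1-\theta)m.$$

The right side is at most $(1-\theta)(\kappa+\theta m)$. Since $\kappa+\theta m\ge0$, part (a) follows.

For (b), let $y_\varepsilon=F(x_\varepsilon)+\varepsilon x_\varepsilon$. Then $\langle y-y_\varepsilon,x-x_\varepsilon\rangle\le\langle x,y\rangle$, so

$$-\kappa\le\langle v-F(x_\varepsilon),x-x_\varepsilon\rangle\le\|g\|\,\|x-x_\varepsilon\|+\langle x,y\rangle-\varepsilon\|x-x_\varepsilon\|^2.$$

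Solving this quadratic inequality gives (b). □

A *modulus* of $F'$ on a set is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\|F'(x)-F'(x')\|\le\omega(\|x-x'\|)$ on that set. There is one on every ball. Concavity gives $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. The following lemma allows us to assume smoothness bounds only locally.

**Lemma 2.3** *There is an absolute constant $C_0$ with the following property. If $\omega$ is a modulus of $F'$ on $\mathbb B(3s)$, then $F$ agrees on $\mathbb B(s)$ with a monotone $C^1$ mapping $\tilde F$ whose derivative has modulus $C_0\omega$ on $\mathcal J$.*

**Proof.** Replacing $F$ by $F(s\,\cdot)/s$, we may take $s=1$. Let $A(x)=F(0)+F'(0)x$ and $G=F-A$. On $\mathbb B(3)$ we have $\|G'\|\le3\omega(1)$ and $\|G\|\le9\omega(1)$.

Fix a smooth cutoff $\chi(x)=\chi_0(\|x\|)\in[0,1]$ that equals one on $\mathbb B(2)$ and zero outside $\mathbb B(5/2)$. By the product rule, there is an absolute constant $c$ such that $\|(\chi G)'\|\le c\,\omega(1)$ and, over distance $t$, $(\chi G)'$ varies by at most

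$$\omega(t)+c\,\omega(1)\min\{t,1\}\le(1+c)\omega(t).$$

Next fix a smooth convex function $\psi_0$ that vanishes on $[0,1]$ and has $\psi_0''=1$ on $[3/2,\infty)$. The Hessian of $\psi(x)=\psi_0(\|x\|)$ is

$$\frac{\psi_0'(t)}{t}I+\Big(\psi_0''(t)-\frac{\psi_0'(t)}t\Big)\frac{xx^T}{t^2},\qquad t=\|x\|.$$

It is positive semidefinite, it is bounded and Lipschitzian with absolute constants, and it is at least $I/4$ outside $\mathbb B(2)$.

Put $\tilde F=A+\chi G+4c\,\omega(1)\nabla\psi$. On $\mathbb B(2)$ this is $F$ plus the gradient of a convex function. Outside $\mathbb B(2)$, the derivative of the last term dominates $(\chi G)'$, and $A$ is monotone. Thus $\tilde F'$ has a positive semidefinite symmetric part everywhere. The remaining claims follow from the estimates above. □

## 3 Total NR-function

As in [11], we measure accuracy by the total natural residual function

$$H_{NR}(x,y)=\begin{pmatrix}\Phi_{NR}(x,y)\\F(x)-y\end{pmatrix},\qquad\Phi_{NR}(x,y)=x-P_K(x-y).$$

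Its zeros are the solutions of (1.1).

**Lemma 3.1** *For all $x,y$ we have $\operatorname{dist}(F(x),K)\le\sqrt2\,\|H_{NR}(x,y)\|$. If $x,y\in K$, then $\|\Phi_{NR}(x,y)\|^2\le\langle x,y\rangle$.*

**Proof.** Let $\Phi=\Phi_{NR}(x,y)$. The vectors $a=x-\Phi=P_K(x-y)$ and $b=y-\Phi=P_K(y-x)$ lie in $K$ and are orthogonal. The first claim follows from $F(x)-b=(F(x)-y)+\Phi$. The second follows from $\langle x,y\rangle=\|\Phi\|^2+\langle x,b\rangle+\langle a,y\rangle$. □

We next limit the speed at which any deterministic method can reduce this residual. The proof uses the resisting-oracle technique of [15] with a standard chain of differences. See [19] for lower bounds on compact sets. The output of a method is counted as one of its evaluation points.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Let $\nu\in(0,1]$ and $L,R>0$, let $T$ be a positive integer, and let $K$ be the second-order cone in $\mathbb R^{3T+1}$. Suppose that a deterministic method chooses $x^1,\dots,x^T$, each from the values of $F$ and $F'$ at the preceding points. Then there is a monotone $C^\infty$ mapping $F$ such that $F'$ has modulus $Lt^\nu$ on the whole space, (1.1) has a solution with $\|x\|\le R$, and*

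$$\|H_{NR}(x^j,y)\|\ge c\,LR^{1+\nu}\,T^{-(2+3\nu)/2}\quad\text{for all }j\le T\text{ and all }y.$$

**Proof.** We use the ordinary Euclidean norm, which changes only absolute constants.

We first construct a planar mapping. Take a smooth $\chi$ with $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$. Take a smooth convex $\psi_0$ that vanishes on $[0,1]$, with $\psi_0''=1$ on $[3/2,3]$ and $\psi_0''=0$ on $[4,\infty)$. For $z=(z',z'')\in\mathbb R^2$ put $z^\perp=(z'',-z')$ and

$$\Gamma(z)=\chi(\|z\|)z^\perp+c_1\nabla\big[\psi_0(\|z\|)\big].$$

The symmetric part of the derivative of the first term is bounded and is supported in $2\le\|z\|\le3$. There the Hessian of $\psi_0(\|z\|)$ is at least $I/4$. So $\Gamma$ is monotone for a suitable $c_1$. It vanishes on the unit disc, has bounded first and second derivatives, and satisfies $\|\Gamma(z)-z^\perp\|\le c_2$ for some constant $c_2$.

Let $a_1,b_1,\dots,a_T,b_T\in\mathbb R^{3T}$ be orthonormal. For $\xi\in\mathbb R^{3T}$ put

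$$s_0=(c_2+1)T,\qquad s_i=\langle a_i,\xi\rangle,\qquad z_i(\xi)=(s_{i-1}-s_i,\ \langle b_i,\xi\rangle).$$

Let $Z$ be the linear part of $\xi\mapsto(z_1,\dots,z_T)$, so that $\|Z\|\le2$. Define

$$G(\xi)=Z^{\top}\big(\Gamma(z_1(\xi)),\dots,\Gamma(z_T(\xi))\big).$$

Then $G$ is monotone, and $G'$ has modulus $c_3\min\{t,1\}\le c_3t^\nu$. Also, $G$ vanishes at $\xi^*=s_0\sum_ia_i$, whose norm is $(c_2+1)T^{3/2}$. Since $\langle G(\xi),b_i\rangle\le c_2-(s_{i-1}-s_i)$, summation gives

$$\langle a_T,\xi\rangle=0\ \Longrightarrow\ \sum_i\langle G(\xi),b_i\rangle\le-T\ \Longrightarrow\ \|G(\xi)\|\ge\sqrt T.\tag{3.1}$$

For $x=(x_1,\xi)$ set $F(x)=(0,\lambda G(\xi/\sigma))$, where $\sigma=R/(\sqrt2\|\xi^*\|)$ and $\lambda=L\sigma^{1+\nu}/c_3$. Then $F'$ has the required modulus, and $\sigma(\|\xi^*\|,\xi^*)$ is a solution of norm $R$.

When the method announces $x^j=(x_1^j,\xi^j)$, choose $a_j,b_j$ orthogonal to $\xi^1,\dots,\xi^j$ and to all earlier $a_i,b_i$. The dimension $3T$ permits this. With these choices $z_i(\xi^j/\sigma)=0$ for $i>j$. Hence $F$ near $x^j$ depends only on the vectors already chosen, and all answers are consistent with the final $F$. By (3.1), $\operatorname{dist}(F(x^j),K)\ge\lambda\sqrt{T/2}$ for $j\le T$. Lemma 3.1 completes the proof. □

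## 4 CHKS Smoothing Function

We use the Chen-Harker-Kanzow-Smale (CHKS) member of the Chen-Mangasarian class. For $\mu>0$, let

$$\Pi_\mu(z)=\tfrac12\big(z+\sqrt{z^2+4\mu^2e}\big),\qquad\Phi_\mu(x,y)=x-\Pi_\mu(x-y).$$

### 4.1 Scaled coordinates

For given $(x,y)$ and $\mu$, write

$$\Phi=\Phi_\mu(x,y),\quad\hat x=\Pi_\mu(x-y),\quad V=\Pi_\mu'(x-y),\quad S=Q(\hat x^{-1/2}).$$

The spectral decomposition gives $z=\Pi_\mu(z)-\mu^2\Pi_\mu(z)^{-1}$. This identity and its derivative yield

$$x=\hat x+\Phi,\qquad y=\mu^2\hat x^{-1}+\Phi,\qquad V=(I+\mu^2S^2)^{-1}.\tag{4.1}$$

With $p=S\Phi$ and $q=\mu^{-2}S^{-1}\Phi$, we therefore have

$$Sx=e+p,\qquad\mu^{-2}S^{-1}y=e+q,\qquad\langle p,q\rangle\ge0.$$

For $x\in\operatorname{int}K$ define the proximity measure

$$\eta_\mu(x,y)=\|\mu^{-2}Q(x^{1/2})y-e\|=\|Q(x)^{1/2}(\mu^{-2}y-x^{-1})\|.$$

By (2.2),

$$\eta_\mu(x',y')=\eta_1(Sx',\mu^{-2}S^{-1}y')\quad\text{for all }x'\in\operatorname{int}K,\ y'\in\mathcal J.\tag{4.2}$$

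**Lemma 4.1** *If $x\in\operatorname{int}K$ and $\eta=\eta_\mu(x,y)\le1/4$, then $y\in\operatorname{int}K$, $\langle x,y\rangle\le(1+\eta)r\mu^2$, $\|p\|\le2\eta$ and $\|q\|\le3\eta$.*

**Proof.** The first two claims follow from (2.1) and $\langle x,y\rangle=\langle e,Q(x^{1/2})y\rangle$.

Put $X=e+p\in\operatorname{int}K$, $a=e-X^{-1}$ and $t=\|a\|$. By (4.2), $\|Q(X^{1/2})(q+a)\|=\eta$. The elements $a$ and $p$ share a Jordan frame. Their eigenvalues satisfy $p_i=a_i/(1-a_i)$ and $0<1-a_i\le1+t$, and $Q(X^{-1/2})p=a$. Hence

$$\frac{t^2}{1+t}\le\langle p,a\rangle\le\langle p,q+a\rangle\le t\eta.$$

It follows that $t\le\eta/(1-\eta)\le4\eta/3\le1/3$. Therefore $\|p\|\le t/(1-t)\le2\eta$ and $\|q\|\le\|q+a\|+t\le(1+t)\eta+t\le3\eta$. □

### 4.2 Damped Newton equation

Fix the constants $\alpha=10^{-3}$ and $\eta_0=10^{-5}$. For $\beta\in(0,1]$, consider the damped Newton equation for $\Phi_\mu$:

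$$(I-V)\Delta x+V\Delta y=-\beta\Phi.\tag{4.3}$$

By (4.1), it is equivalent to

$$\Delta y+\beta\Phi=-\mu^2S^2(\Delta x+\beta\Phi).\tag{4.4}$$

Thus, with $\pi=S(\Delta x+\beta\Phi)$,

$$S\Delta x=\pi-\beta p,\qquad\mu^{-2}S^{-1}\Delta y=-\pi-\beta q.\tag{4.5}$$

Put $\zeta=\mu^2\beta^2(\|p\|^2+\|q\|^2)$. The inequality $2\langle a,\beta(p-q)\rangle\le\|a\|^2+\beta^2\|p-q\|^2$ gives

$$2\mu^2\langle a-\beta p,-a-\beta q\rangle\le\zeta-\mu^2\|a\|^2\quad\text{for all }a\in\mathcal J.\tag{4.6}$$

**Lemma 4.2** *Let $x\in\operatorname{int}K$ and $\eta_\mu(x,y)\le\eta_0$. If (4.3) holds and $\|\pi\|\le\alpha\beta$, then $x+\Delta x\in\operatorname{int}K$ and*
$$\eta_\mu(x+\Delta x,y+\Delta y)\le(1-\beta/2)\eta_0.$$

**Proof.** By (4.5), the scaled new point is $(e+p^+,e+q^+)$, where $p^+=(1-\beta)p+\pi$ and $q^+=(1-\beta)q-\pi$. Since $\|p^+\|\le2\eta_0+\alpha\le1/6$, we have $x+\Delta x\in\operatorname{int}K$.

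By (4.2), the old and new proximities are the norms of $\Lambda=p+q+B(p)q$ and $\Lambda^+=p^++q^++B(p^+)q^+$. Now

$$\Lambda^+=(1-\beta)\Lambda+(1-\beta)\big(B(p^+)-B(p)\big)q-B(p^+)\pi.$$

Lemmas 2.1 and 4.1 give $\|\Lambda^+\|\le(1-\beta)\eta_0+3\beta(2\eta_0+\alpha)(3\eta_0+\alpha)\le(1-\beta/2)\eta_0$. □

### 4.3 Expansion at a fixed point

Sun and Sun [17] proved that $P_K$ is strongly semismooth, and that it is differentiable at every element with no zero eigenvalue. We need one consequence, for the local rate only.

**Lemma 4.3** *For every $z^*$ there is $M>0$ such that, for all $z$ and all $\mu>0$,*
$$\|\Pi_\mu(z)-P_K(z^*)-\Pi_\mu'(z)(z-z^*)\|\le M(\|z-z^*\|^2+\mu).$$

**Proof.** Let $z_t=z-\mu te$ and $\varphi(t)=2(t^2+4)^{-3/2}$. The function $\varphi$ is the second derivative of $(t+\sqrt{t^2+4})/2$, and it is a probability density with finite first moment. Comparing eigenvalues gives $\Pi_\mu(z)=\int P_K(z_t)\varphi(t)\,dt$. Since $P_K$ is nonexpansive and is differentiable at $z_t$ for all but finitely many $t$, we may differentiate under the integral.

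Strong semismoothness near $z^*$ and nonexpansiveness elsewhere give a constant $M'$ such that, for almost all $t$,

$$\|P_K(z_t)-P_K(z^*)-P_K'(z_t)(z_t-z^*)\|\le M'\min\{\|z_t-z^*\|^2,\|z_t-z^*\|\}.$$

The minimum is at most $4\|z-z^*\|^2+2\mu|t|\sqrt r$. Replacing $P_K'(z_t)(z_t-z^*)$ by $P_K'(z_t)(z-z^*)$ changes the left side by at most $\mu|t|\sqrt r$. Integration proves the claim. □

## 5 Regularized Smoothing Newton Step and Algorithm

For $\mu,\varepsilon>0$, the regularized smoothing function of [11] and its derivative are

$$H_{\mu,\varepsilon}(x,y)=\begin{pmatrix}\Phi_\mu(x,y)\\F(x)+\varepsilon x-y\end{pmatrix},\qquad H'_{\mu,\varepsilon}(x,y)=\begin{pmatrix}I-V&V\\F'(x)+\varepsilon I&-I\end{pmatrix}.$$

Eliminating the second unknown by (4.1) leaves the operator $F'(x)+\varepsilon I+\mu^2S^2$, whose symmetric part is positive definite. So the matrix is invertible, and it remains so if $F'$ is evaluated at another point.

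### 5.1 Newton step at a predicted point

Besides $(x,y)$, we maintain a vector $v$ with $\kappa(x,v)<\infty$, which stands in for $F(x)$. Given $h>0$, put

$$g=v+\varepsilon x-y,\qquad\tilde x=x-hg,\qquad J=F'(\tilde x).$$

The point $\tilde x$ predicts the result of a proximal step of size $h$. For $\theta\in(0,1]$ we solve

$$\begin{pmatrix}I-V&V\\J+\big(\varepsilon+\frac1{\theta h}\big)I&-I\end{pmatrix}\begin{pmatrix}\Delta x\\\Delta y\end{pmatrix}=-\begin{pmatrix}\beta\Phi\\g+\theta\big(F(\tilde x)+hJg-v\big)\end{pmatrix}.\tag{5.1}$$

With $\pi$ as in (4.5), define

$$d=\frac{\Delta x}\theta,\qquad u=x+d-\tilde x,\qquad E(\theta)=\frac\theta h\|u\|^2+\mu^2\|\pi\|^2,\qquad f=\theta\big(F(x+d)-F(\tilde x)-Ju\big).$$

Thus $E(\theta)$ measures the size of the step and $f$ its linearization error. The update is

$$x^+=x+\Delta x,\qquad y^+=y+\Delta y,\qquad v^+=v+\theta\big(F(x+d)-v\big).\tag{5.2}$$

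Since $u=d+hg$, the second row of (5.1) can be written as

$$u/h+\theta\big(F(\tilde x)+Ju-v\big)+\varepsilon\Delta x-\Delta y=0.\tag{5.3}$$

Consequently $g^+:=v^++\varepsilon x^+-y^+$ satisfies

$$g^+=f-d/h.\tag{5.4}$$

We measure progress by $\Psi=\frac h2\|g\|^2+\kappa(x,v)$. This quantity does not depend on $\mu$, and the algorithm never computes it.

**Proposition 5.1** *The value $\Psi^+$ after (5.2) satisfies*
$$\Psi^+\le\Psi-\frac{E(\theta)-\zeta}{2\theta}+\frac h2\|f\|^2-\varepsilon\theta\|d\|^2.$$

**Proof.** By Lemma 2.2(a),

$$\Psi^+-\Psi\le\frac h2\big(\|g^+\|^2-\|g\|^2\big)+\langle g^+-g,d\rangle-\varepsilon\theta\|d\|^2+\frac1\theta\langle\Delta x,\Delta y\rangle.$$

By (5.4), the first two terms add up to

$$\frac h2\big(\|g^++d/h\|^2-\|g+d/h\|^2\big)=\frac h2\|f\|^2-\frac1{2h}\|u\|^2.$$

Finally, (4.5) and (4.6) give $2\langle\Delta x,\Delta y\rangle\le\zeta-\mu^2\|\pi\|^2$. □

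The next proposition shows that halving $\theta$ cannot turn a large step into a negligible one. Every rejected step will therefore be paid for by a decrease of $\Psi$.

**Proposition 5.2** *With all other data fixed, $E(\theta)\le8E(\theta/2)+2\zeta$, and $\limsup_{\theta\downarrow0}E(\theta)\le\zeta$.*

**Proof.** Let the subscripts 1 and 2 refer to $\theta$ and $\theta/2$. Since $\Delta x=\theta(u-hg)$, equation (5.3) shows that

$$\frac{u}{\theta h}+(J+\varepsilon I)u-\frac{\Delta y}\theta$$

is independent of $\theta$. Subtract its two instances and take the inner product with $\theta^2(u_1-u_2)=\theta(\Delta x_1-2\Delta x_2)$. Monotonicity, (4.5), and (4.6) with $a=2\pi_2-\pi_1$ give

$$\frac{2\theta}h\langle u_1-2u_2,u_1-u_2\rangle\le2\langle\Delta x_1-2\Delta x_2,\Delta y_1-2\Delta y_2\rangle\le\zeta-\mu^2\|\pi_1-2\pi_2\|^2.$$

Because $2\langle u_1-2u_2,u_1-u_2\rangle\ge\|u_1-u_2\|^2-\|u_2\|^2$, we obtain

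$$\frac\theta h\|u_1-u_2\|^2+\mu^2\|\pi_1-2\pi_2\|^2\le\frac\theta h\|u_2\|^2+\zeta.$$

Hence $E(\theta)\le\frac{4\theta}h\|u_2\|^2+8\mu^2\|\pi_2\|^2+2\zeta=8E(\theta/2)+2\zeta$.

For the second claim, eliminate $\Delta y$ from (5.1) by (4.4). The resulting operator has symmetric part at least $I/(\theta h)$, and the right side stays bounded as $\theta\downarrow0$. Thus $\Delta x=O(\theta)$, $u$ stays bounded, and $E(\theta)\to\mu^2\beta^2\|p\|^2\le\zeta$. □

### 5.2 Inner procedure

The following procedure halves or doubles $\mu^2$ while keeping $\varepsilon$ fixed. Its parameter $k$ determines how much work it may do.

**PROCEDURE** The input is $(x,y,\mu,\varepsilon)$, a target $\bar\mu>0$ with $\bar\mu^2\in\{\mu^2/2,2\mu^2\}$, and a number $k\ge\sqrt r$.

**Step P0** Set $v:=F(x)$ and $\theta:=1$. Fix

$$\bar\rho=\min\{\mu,\bar\mu\}\sqrt{\frac r\varepsilon},\quad h=\frac1{\varepsilon k},\quad\beta=\frac{\sqrt r}k,\quad b=\frac{\alpha^2\varepsilon\bar\rho^2}{k^2},\quad N=\Big\lceil\frac{4k}{\eta_0}\Big\rceil,\quad\tau=\frac{\bar\mu^2-\mu^2}N.$$

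**Step P1** Solve (5.1). If $E(\theta)\le b$, go to Step P2. Otherwise *reject* the step and halve $\theta$. Abort if now $\theta<\alpha^3/k$, and repeat Step P1 if not.

**Step P2** If $h\|f\|^2>b/100$, abort. Otherwise perform the update (5.2).

**Step P3** If $\theta<1$, double $\theta$. If instead $\theta=1$, call the update *full* and add $\tau$ to $\mu^2$. After the $N$th full update, return $(x,y)$. Otherwise go to Step P1.

**Proposition 5.3** *Suppose that the input satisfies*

$$x\in\operatorname{int}K,\qquad\eta_\mu(x,y)\le\eta_0,\qquad\|F(x)+\varepsilon x-y\|\le6\varepsilon\bar\rho,\qquad\bar\rho\le R.\tag{5.5}$$

*(a) The procedure returns or aborts after at most $C_1k$ linear systems, where $C_1$ is an absolute constant.*

*(b) A returned pair satisfies $x\in\operatorname{int}K$, $\eta_{\bar\mu}(x,y)\le\eta_0$ and $\|F(x)+\varepsilon x-y\|\le\varepsilon\bar\rho/2$.*

*(c) If $\omega$ is a modulus of $F'$ on $\mathbb B(200R)$ and $10C_0\,\omega(\bar\rho k^{-3/2})\le\varepsilon k$, then the procedure returns.*

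**Proof.** We divide the proof into four parts.

*1. Proximity.* Let $\mu_-$ be the smaller of the initial and target values of $\mu$. Throughout the run, $\mu_-^2\le\mu^2\le2\mu_-^2$. Also $b=\alpha^2\beta^2\mu_-^2$ and $|\tau|=\mu_-^2/N$.

The test $E(\theta)\le b$ implies $\|\pi\|\le\alpha\beta$. By Lemma 4.2, an update from a pair with proximity at most $\eta_0$ gives $x\in\operatorname{int}K$ and proximity at most $(1-\beta/2)\eta_0$. Adding $\tau$ to $\mu^2$ multiplies $\mu^{-2}$ by a factor within $1/N$ of one. This raises the proximity by at most

$$(\eta_0+\sqrt r)/N\le2\sqrt r/N\le\beta\eta_0/2.$$

So $\eta_\mu(x,y)\le\eta_0$ throughout the run. Lemma 4.1 then gives $\zeta\le26\eta_0^2\beta^2\mu_-^2\le b/100$. By Proposition 5.1 and the test in Step P2, every update satisfies

$$\Psi^+\le\Psi-\frac{E(\theta)}{2\theta}+\frac b{100\theta}-\varepsilon\theta\|d\|^2.\tag{5.6}$$

*2. Progress.* A *cycle* consists of $\ell\ge0$ rejections followed by an update and Step P3. Between cycles, put $\bar\Psi=\Psi+b/(50\theta)$. Below, $\theta$ is the value used in the update; it is always a power of two. There are three cases.

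Case (i): $\ell=0$ and $\theta<1$. By (5.6), $\bar\Psi^+=\Psi^++b/(100\theta)\le\bar\Psi$.

Case (ii): $\ell\ge1$. Then $\theta\le2^{-\ell}$ and $E(2\theta)>b$. Proposition 5.2 gives $E(\theta)\ge b/10$. Hence

$$\bar\Psi^+\le\Psi-\frac b{20\theta}+\frac b{50\theta}\le\bar\Psi-\frac b{40\theta}\le\bar\Psi-\frac{\ell b}{20}.\tag{5.7}$$

Case (iii): the update is full. Then $\ell=0$, and (5.6) gives $\bar\Psi^+\le\bar\Psi+b/100$. Moreover $v^+=F(x^+)$, so by (5.4),

$$\Psi^+=\frac h2\|g^+\|^2\le h\|f\|^2+\frac{\|d\|^2}h\le\frac b{100}+k\varepsilon\|d\|^2.$$

Together with (5.6), this gives $\Psi^+\le\Psi/(1+1/k)+b/100$.

Let $\Psi_j$ be the value of $\Psi$ after the $j$th full update, and put $U=\varepsilon\bar\rho^2/k=kb/\alpha^2$. By (5.5), $\Psi_0\le18U$. Between full updates $\bar\Psi$ does not increase, and $\theta=1$ at both ends. Hence $\Psi\le\Psi_j$ just before full update $j+1$. It follows that

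$$\Psi_j\le18U\Big(1+\frac1k\Big)^{-j}+\frac{(k+1)b}{100},\qquad0\le\bar\Psi\le19U.\tag{5.8}$$

*3. Proof of (a) and (b).* By the three cases, the completed cycles contain at most

$$\frac{20}{b}\Big(19U+\frac{Nb}{100}\Big)=O(k)$$

rejections. Every update that is not full doubles $\theta$, so there are no more such updates than rejections. There are at most $N=O(k)$ full updates. A final incomplete cycle solves at most $2+\log_2(k/\alpha^3)$ systems. This proves (a).

Since $(1+1/k)^k\ge2$, (5.8) gives $\Psi_N\le U/8$. On return we have $v=F(x)$ and $\|g\|^2=2\varepsilon k\Psi_N\le\varepsilon^2\bar\rho^2/4$. With Part 1, this proves (b).

*4. Proof of (c).* By (5.8) and Lemma 4.1, throughout the run

$$\|g\|\le7\varepsilon\bar\rho,\qquad\kappa(x,v)\le19\varepsilon\bar\rho^2,\qquad\langle x,y\rangle\le3\varepsilon\bar\rho^2.$$

Lemma 2.2(b) gives $\|x\|\le R+12\bar\rho$, and hence $\|\tilde x\|\le R+19\bar\rho$. The value $F(x+d)$ is needed only in Step P2, where $\|u\|^2\le hb/\theta\le\bar\rho^2/\alpha$. Thus every evaluation takes place in $\mathbb B(52R)$.

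The run is therefore unchanged if $F$ is replaced by the mapping $\tilde F$ of Lemma 2.3 with $s=60R$. Parts 1 and 2 did not use solvability, so they apply to $\tilde F$. We may thus assume that $C_0\omega$ is a modulus of $F'$ on all of $\mathcal J$.

Put $\sigma=\sqrt{hb}\le\bar\rho k^{-3/2}$. Whenever $E(\theta)\le b$, we have $\|u\|\le\sigma/\sqrt\theta$, and so

$$\|f\|\le C_0\theta\|u\|\,\omega(\|u\|)\le C_0\sigma\omega(\sigma)\le\frac\sigma{10h}.$$

Hence $h\|f\|^2\le b/100$, and Step P2 never aborts.

Suppose that Step P1 aborts. If we went on halving $\theta$, Proposition 5.2 would eventually give $E(\theta)\le b$. By the preceding paragraph, this would complete a cycle of Case (ii) with $\theta<\alpha^3/k$. But (5.7) and (5.8) imply $b/(40\theta)\le19U$, that is, $\theta\ge\alpha^2/(760k)>\alpha^3/k$. This contradiction proves (c). □

### 5.3 Algorithm and convergence

Each outer iteration first tries an undamped Newton step of the kind used in [9, 11]. If that step fails a test, the inner procedure advances a separately stored quadruple $(x,y,\mu,\varepsilon)$.

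**ALGORITHM** Choose a tolerance $\delta\in[0,1]$ and any $w^{(0)}\in\mathcal J\times\mathcal J$.

**Step 0** Set $x:=e/\sqrt r$, $\varepsilon:=\varepsilon_0=1+2\|F(x)\|$, $y:=\varepsilon x$, $\mu:=\sqrt{\varepsilon/r}$, $i:=0$ and $m:=0$.

**Step 1** Stop if $\|H_{NR}(w^{(i)})\|\le\delta$.

**Step 2** Put $t_i=\|H_{NR}(w^{(i)})\|^2$ and solve
$$H_{t_i,t_i}(w^{(i)})+H'_{t_i,t_i}(w^{(i)})s^{(i)}=0.$$
If $\max\{\|s^{(i)}\|,\|H_{NR}(w^{(i)}+s^{(i)})\|\}\le2^{-m}$, *accept* the step: set $w^{(i+1)}:=w^{(i)}+s^{(i)}$ and $m:=m+1$, and go to Step 4.

**Step 3**

**Step 3.1** Put $\rho=\mu\sqrt{r/\varepsilon}$ and use the first of the following rules that applies.

- (A) If $\varepsilon(\|x\|+5\rho)\le\delta/2$, or if (A) has been used before, set $\bar\mu^2:=\mu^2/2$.
- (B) If $\|x\|>4\rho$, set $\bar\mu^2:=2\mu^2$.
- (C) Otherwise set $\bar\mu^2:=\mu^2/2$ and halve $\varepsilon$.

**Step 3.2** Run the procedure from this same input with $k=\sqrt r,\,2\sqrt r,\,4\sqrt r,\dots$ until it returns. Replace $(x,y)$ by the returned pair, and set $\mu:=\bar\mu$ and $w^{(i+1)}:=(x,y)$.

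**Step 4** Increase $i$ by one and return to Step 1.

The numbers of evaluations of $F$ and $F'$ and of spectral decompositions are at most a fixed multiple of one plus the number of linear systems.

**Theorem 5.4** *Let $F:\mathcal J\to\mathcal J$ be monotone and continuously differentiable, and suppose that (1.1) is solvable. Put $R=\max\{1,\|x^\dagger\|\}$. Then every iteration of the algorithm is finite, and the following statements hold.*

*(a) If $\delta>0$, the algorithm stops. If, in addition, there are $L\ge0$ and $\nu\in(0,1]$ with*
$$\|F'(x)-F'(x')\|\le L\|x-x'\|^\nu\quad\text{on }\mathbb B(200R),$$
*then the total number of linear systems solved, including those of rejected steps and aborted runs, is at most*
$$C\left[\sqrt r\,\log\frac{2\varepsilon_0R}\delta+\frac1\nu\left(\frac{LR^{1+\nu}}\delta\right)^{\frac2{2+3\nu}}\right],$$
*where $C$ is an absolute constant.*

*(b) If $\delta=0$ and the algorithm does not stop, then $\{w^{(i)}\}$ is bounded and all its accumulation points solve (1.1).*

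*(c) In the situation of (b), suppose that $F'$ is locally Lipschitzian and that all accumulation points of $\{H'_{t_i,t_i}(w^{(i)})\}$ are nonsingular. Then each sufficiently late iteration solves just one linear system, and $\{w^{(i)}\}$ converges Q-quadratically to a solution.*

**Proof.** Write $\rho=\mu\sqrt{r/\varepsilon}$. We first show that, between executions of Step 3,

$$x\in\operatorname{int}K,\qquad\eta_\mu(x,y)\le\eta_0,\qquad\|F(x)+\varepsilon x-y\|\le\varepsilon\rho/2,\qquad\rho\le R.\tag{5.9}$$

This holds initially, with $\rho=1$. Whenever it holds, Lemmas 2.2(b), 3.1 and 4.1 give

$$\|x-x_\varepsilon\|\le2\rho,\qquad\|\Phi_{NR}(x,y)\|^2\le2\varepsilon\rho^2,\qquad\|F(x)-y\|\le\varepsilon(\|x\|+\rho/2).\tag{5.10}$$

An execution of Step 3 with rule (A), (B) or (C) multiplies $\rho$ by $1/\sqrt2$, $\sqrt2$ or $1$, respectively. Rule (B) requires $4\rho<\|x\|\le R+2\rho$, so it preserves $\rho\le R$.

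The number $\bar\rho$ in the procedure equals $\rho/\sqrt2$ under (A), and $\rho$ under (B) and (C). Condition (5.5) is immediate under (A) and (B). Under (C), with $\varepsilon$ denoting the old value,

$$\|F(x)+\tfrac\varepsilon2x-y\|\le\tfrac\varepsilon2\rho+\tfrac\varepsilon2\|x\|\le5\cdot\tfrac\varepsilon2\bar\rho,$$

so (5.5) holds again. By Proposition 5.3, Step 3.2 is finite and restores (5.9).

(a) Before (A) is first used, $\rho$ is nondecreasing and lies in $[1,R]$. So (B) is used at most $2\log_2R$ times.

Rule (C) requires $\delta/2<\varepsilon(\|x\|+5\rho)\le9\varepsilon R$. Since $\varepsilon_0\ge1$, we always have

$$\varepsilon\ge\delta/(36R).\tag{5.11}$$

Thus (C) is used at most $\log_2(36\varepsilon_0R/\delta)$ times.

Let $x_A,\rho_A$ be the values of $x,\rho$ when (A) is first used. From then on $\varepsilon$ is fixed. By (5.10), all later stored pairs satisfy $\|x\|\le\|x_A\|+4\rho_A$, and hence $\|F(x)-y\|\le\delta/2$. Each use of (A) halves $\varepsilon\rho^2$, which starts at no more than $\varepsilon_0R^2$. By (5.10), the algorithm stops at the latest when a use of (A) gives $\varepsilon\rho^2\le\delta^2/4$.

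Thus Step 3 is executed $O(\log(2\varepsilon_0R/\delta))$ times. At most $2+\log_2(1/\delta)$ steps are accepted in Step 2. This proves termination, and shows that Step 2 solves $O(\log(2\varepsilon_0R/\delta))$ systems in all.

Now assume the Hölder condition, and put $\gamma=2/(2+3\nu)\in[2/5,1)$. Let $W=L\rho^\nu/\varepsilon$ at the start of an execution of Step 3. By Proposition 5.3(c), the procedure returns whenever $k\ge(20C_0W)^\gamma$. Since $k$ is doubled after each abort, Proposition 5.3(a) shows that this execution solves $O(\sqrt r+W^\gamma)$ systems.

By (5.11), $W\le36LR^{1+\nu}/\delta$. Rules (B) and (C) multiply $W$ by at least $2^{\nu/2}$. They precede all uses of (A), each of which multiplies $W$ by $2^{-\nu/2}$. Summing two geometric series gives

$$\sum W^\gamma\le\frac{2}{1-2^{-\nu\gamma/2}}\Big(\frac{36LR^{1+\nu}}\delta\Big)^\gamma=O\Big(\frac1\nu\Big(\frac{LR^{1+\nu}}\delta\Big)^\gamma\Big).$$

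This proves (a).

(b) Rule (A) is never used when $\delta=0$. By (5.10), the stored pairs satisfy

$$\|x\|\le3R,\qquad\|F(x)-y\|\le4\varepsilon R,\qquad\|\Phi_{NR}(x,y)\|^2\le2\varepsilon R^2.$$

In particular they are bounded. The accepted steps have total length at most $\sum_m2^{-m}=2$, so $\{w^{(i)}\}$ is bounded.

If Step 3 is executed infinitely often, then $\varepsilon\to0$, because (B) is used only finitely often. The residuals of the iterates produced by Step 3 then tend to zero. An iterate produced by Step 2 has residual at most $2^{-m}$, and each value of $m$ occurs for at most one accepted step. Hence $H_{NR}(w^{(i)})\to0$, which proves (b).

(c) The Newton matrices of Step 2 are bounded and invertible, and their accumulation points are nonsingular. So their inverses are bounded. By (b), $H_{t_i,t_i}(w^{(i)})\to0$. Thus $s^{(i)}\to0$ and $H_{NR}(w^{(i)}+s^{(i)})\to0$. It follows that $m$ cannot remain constant, so infinitely many steps are accepted.

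Let $w^*$ be an accumulation point of the iterates at which a step is accepted, and put $e_i=\|w^{(i)}-w^*\|$. By (b), $w^*$ is a solution, so $t_i=O(e_i^2)$. Lemma 4.3 and the Lipschitz continuity of $F'$ on bounded sets give

$$H_{t_i,t_i}(w^{(i)})-H'_{t_i,t_i}(w^{(i)})(w^{(i)}-w^*)=O(e_i^2+t_i)=O(e_i^2).$$

Hence there is a constant $M_1$ such that

$$\|w^{(i)}+s^{(i)}-w^*\|\le M_1e_i^2.\tag{5.12}$$

Take an iteration $i$ whose step is accepted with counter value $m$, and for which $e_i$ is sufficiently small. By (5.12), $e_{i+1}\le M_1e_i^2\le e_i/2$, so $e_i\le2\|s^{(i)}\|\le2^{1-m}$. Applying (5.12) at $i+1$, we obtain, with a constant $M_2$ independent of $i$,

$$\max\{\|s^{(i+1)}\|,\|H_{NR}(w^{(i+1)}+s^{(i+1)})\|\}\le M_2e_i^2\le M_2e_i2^{1-m}\le2^{-m-1}.$$

So the next step is accepted as well. By induction all later steps are accepted, and $e_{j+1}\le M_1e_j^2\le e_j/2$ for all $j\ge i$. □

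**Remark 5.1** On a second-order cone $r=2$ in every dimension. For fixed $\nu$, Theorems 3.2 and 5.4(a) therefore agree in high dimension up to a constant factor and an additive logarithm. We do not claim that the term containing $\sqrt r$ is optimal.
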